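# Scaling in bidirectional platoons with two integrators and no bound on the Fiedler eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_\infty$ norm of a platoon with two integrators in the open loop is known to grow exponentially when the Fiedler eigenvalue of its Laplacian stays away from zero. This note drops the assumption on the eigenvalue. The $N$ followers are identical, linear and of arbitrary order, with exactly two integrators and a positive low-frequency gain. Vehicle $i$ weighs its rear spacing error by an arbitrary $\epsilon_i\in[0,1]$. We define an index $\Phi$ from these weights alone and prove that the logarithm of the norm of every stable platoon is at least $c\Phi$. Suppose in addition that the open loop is regular: damped at first order, free of other imaginary poles, and stabilized by every gain in $(0,4]$. Then the logarithm is at most $K(\Phi\ln N)^2$, and no index of the weights alone can lower the exponent 2. For regular open loops we also find the best scaling compatible with a total asymmetry $\sum(1-\epsilon_i)\ge S_0$ and a Fiedler eigenvalue at least $\lambda_0\le1$. For $S_0$ up to a small constant times $N$, the least logarithm of the norm has the exact order

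$$\ln N+N\sqrt{\lambda_0}+\sup_{j\ge1}\big(S_0N^{-2^{-j}}\big)^{1/j}.$$

In particular, a positive average asymmetry forces growth $e^{c\sqrt N}$, and the power $\sqrt N$ is attained when the average is small.

**Index Terms:** Vehicular platoon, string stability, asymmetric control, scaling, Harnack inequality.

## I. Introduction

In a platoon that keeps fixed gaps using onboard sensors only, each vehicle must decide how much attention to pay to the gap behind it. Ignoring that gap gives *predecessor following*. With two integrators in the open loop, this strategy amplifies some disturbance exponentially along the string [1]. Treating both gaps alike gives *symmetric bidirectional control*, which has polynomially growing norms but slow transients [2], [3]. Intermediate weights improve the stability margin [4], [5].

The price of uniform asymmetry was identified for double integrators in [6], and for general vehicle models by Herman, Martinec, Hurák and Šebek [7], [8]. Their main result [8, Thm. 2] concerns the transfer function $T_{CO}$ from vehicle $C$ to vehicle $O$. It assumes that the nonzero Laplacian eigenvalues are uniformly bounded away from zero, and that a single loop closed with this bound as its gain has a peak above one. The second condition always holds with two integrators. The conclusion is that $\|T_{CO}\|_\infty>\xi^2\zeta^{|O-C|}T_{CO}(0)$ for some $\zeta>1$ and $0<\xi\le1$.

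Related work varies the model. Middleton and Braslavsky [9] bound the response to the leader from below in heterogeneous strings, under a hypothesis on the settling response. Martinec, Herman and Šebek [10] allow different front and rear controllers, the same pair in each vehicle, and show that positional asymmetry causes string instability. Asymmetry in the velocity coupling alone is studied in [11]. Farnam and Sarlette [12] give polynomial lower bounds for very general homogeneous discrete-time controllers. Pates [13] removes the exponential growth of predecessor following by giving the vehicles different controller dynamics. Wang and Horn [14] derive a necessary stability condition for mixtures of car-following and symmetric vehicles.

These results do not tell how the platoon of [8] scales once its Fiedler eigenvalue is small. This happens easily, since one long symmetric stretch drives the eigenvalue to zero whatever the other vehicles do. Such stretches also absorb waves, so one may hope that well-placed ones cancel the amplification caused by the asymmetric vehicles.

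In this note we determine how far such cancellation can go. We keep the model of [8], with exactly two integrators, a positive low-frequency gain and arbitrary rear weights in $[0,1]$. The lower bounds need only stability. The upper bounds need a regular open loop (Definition 1). There are two main results.

1. An explicit index $\Phi$ replaces the spectral hypothesis. The logarithm of the norm lies between $c\Phi$ and $K(\Phi\ln N)^2$ for every choice of weights (Sec. IV-A). This gives a necessary and sufficient condition for stretched-exponential growth.
2. The least logarithm of the norm, for a prescribed total asymmetry and Fiedler eigenvalue, is found up to constant factors, provided the prescribed average asymmetry is below a constant (Sec. IV-C). The optimal order is attained by nesting symmetric stretches on many scales.

For the vehicles considered here, the exponential bound of [8] is recovered with $\xi=1$ (Sec. IV-B). The quadratic gap in the first result is shown to be unavoidable in Sec. IV-D.

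Several tools are borrowed. The wave variable is that of [10], [15]. Harnack's inequality takes the place of the Bode-type integrals in [1], [9]. Resolvent decay is obtained by a Bernstein-type argument, in the spirit of [16]. Misaligning resonance peaks is a theme of [13], which also suggests doing so at random.

## II. Model of the vehicles and the platoon

The leader has index $0$ and the followers have indices $1,\dots,N$, with $N\ge2$. All followers share the open loop $M(s)$, the product of the controller and vehicle transfer functions. The position of vehicle $i$ is $y_i=M(s)e_i$, where

$$e_i=(y_{i-1}-y_i)-\epsilon_i(y_i-y_{i+1})+r_i \tag{1}$$

and $r_i$ is an external input. We set $y_0=0$, because the leader's motion acts exactly as $r_1$ does.

A *profile* is a choice of weights $\epsilon_i\in[0,1]$ with $\epsilon_N=0$. The *asymmetry* of vehicle $i$ is $\delta_i=1-\epsilon_i$. An *interval* $I=[i,j]$ is a set of consecutive followers. We write $|I|$ for its size and $S(I)=\sum_{i\in I}\delta_i$ for its asymmetry. The total asymmetry is $S=S([1,N])$.

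**Standing assumption.** The function $M(s)=\overline M(s)/s^2$ is real rational and strictly proper, with $0<\overline M(0)<\infty$, and the platoon under discussion is stable.

**Definition 1 (Regular open loop).** The open loop is *regular* if $\overline M'(0)>0$, $M$ has no poles on the imaginary axis except the origin, and $1+\lambda M(s)\neq0$ whenever $\operatorname{Re}s\ge0$ and $0<\lambda\le4$.

By Lemma 1 below, a regular open loop gives stable transfer functions for every profile. Examples are the PD-controlled double integrator $(1+bs)/s^2$ with $b>0$, and the model $(s+1)/(s^3+5s^2)$ simulated in [8].

The letters $c$ and $K$ denote positive constants that depend only on $M$ and may change from line to line.

*Remark 1.* With $\eta\ge3$ integrators, or with $\eta=2$ and $\overline M(0)<0$, the equation $s^\eta+\lambda\overline M(s)=0$ has an unstable root for all small $\lambda>0$. Stability then forces the spectral bound assumed in [8]. Among open loops with at least two integrators, ours is thus the only case in which that bound is a restriction.

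### A. Properties of the Laplacian

In vector form (1) reads $e=-Ly+r$. The reduced Laplacian $L$ is tridiagonal, with $l_{ii}=1+\epsilon_i$, $l_{i,i-1}=-1$ and $l_{i,i+1}=-\epsilon_i$. Its smallest eigenvalue $\lambda_{\min}$ is the Fiedler eigenvalue of the platoon.

Let $L_I$ be the principal submatrix on an interval $I$, and let $\chi_I(z)=\det(z+L_I)$, with $\chi_\emptyset=1$. Let $\tilde L$ be the symmetric tridiagonal matrix with the same diagonal as $L$ and off-diagonal entries $-\sqrt{\epsilon_i}$. By the three-term recursion for determinants, $\tilde L$ has the same polynomials $\chi_I$ as $L$.

**Lemma 1.** *For every profile the following hold.*

*a) The eigenvalues of each $L_I$ lie in $(0,4]$. Moreover $\det L=1$, so $\lambda_{\min}\le1$.*

*b) $\operatorname{tr}L^{-1}\le N^2$ and $\sqrt N\le\|L^{-1}\|\le N^2$.*

*c) The numbers defined by $a_N=1$ and $a_k=1+\epsilon_ka_{k+1}$ satisfy $a_k\le2/\sqrt{\lambda_{\min}}$.*

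*Proof.* We have $x^T\tilde Lx=x_1^2+\sum_{i<N}(x_{i+1}-\sqrt{\epsilon_i}\,x_i)^2$. So $\tilde L$ is the Gram matrix of a unit bidiagonal matrix of norm at most 2, which gives a).

Solving for the differences $y_k-y_{k-1}$ gives the steady-state gains (compare [8, Thm. 1]):

$$(L^{-1})_{OC}=\sum_{k=1}^{\min(C,O)}\ \prod_{l=k}^{C-1}\epsilon_l .$$

These entries lie in $[0,N]$, and they are at least 1 when $C\le O$. The upper bounds in b) follow. The all-ones vector gives $\|L^{-1}\|\ge(N+1)/2\ge\sqrt N$.

For c), put $\pi_i=\prod_{l=k}^{i-1}\epsilon_l\le1$ for $i\ge k$, so that $a_k=\sum_{i\ge k}\pi_i$. Let $m=\lceil a_k/2\rceil$. Take $x_i=\sqrt{\pi_i}\min(i-k+1,m)$ for $i\ge k$, and $x_i=0$ otherwise. Then $x^T\tilde Lx\le m$ and $x^Tx\ge m^2(a_k-m+1)\ge m^2a_k/2$. Hence $\lambda_{\min}\le4/a_k^2$. ∎

### B. Transfer functions

Put $P(z)=(z+L)^{-1}$. The transfer matrix from $r$ to $y$ is $\mathbf T(s)=P(1/M(s))$, and the transfer function from $r_C$ to $y_O$ is $T_{CO}(s)=P_{OC}(1/M(s))$. For $C\le O$ and $w=\epsilon_C\cdots\epsilon_{O-1}$, Cramer's rule gives

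$$P_{OC}=\frac{\chi_{[1,C-1]}\,\chi_{[O+1,N]}}{\chi_{[1,N]}},\qquad P_{CO}=wP_{OC},\qquad \big[(z+\tilde L)^{-1}\big]_{OC}=\sqrt w\,P_{OC}. \tag{2}$$

The first two identities are the product form used in [8]. Our performance measure is

$$A=\ln\|\mathbf T\|_\infty .$$

Since $w\le1$,

$$\max_{C\le O}\|T_{CO}\|_\infty\le e^A\le N\max_{C\le O}\|T_{CO}\|_\infty. \tag{3}$$

So $A$ also describes the worst scalar transfer function, up to an additive $\ln N$. By Lemma 1 b), $A\ge\frac12\ln N>\frac13$.

Let $g_i=\chi_{[i+1,N]}/\chi_{[i,N]}$ and $g_I=\prod_{i\in I}g_i$. The function $g_i$ is the ratio $y_i/y_{i-1}$ when all inputs act ahead of vehicle $i$. Expanding the determinant gives

$$1/g_i=1+z+\epsilon_i(1-g_{i+1}),\qquad g_i(0)=1. \tag{4}$$

By (2), $g_{[i,j]}$ is the entry $(j,i)$ of $(z+L_{[i,N]})^{-1}$. For $C\le O$, with $P_{0,1}=0$, we have

$$P_{OC}=P_{CC}\,g_{[C+1,O]}=(1+P_{C-1,C})\,g_{[C,O]}. \tag{5}$$

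The first equality follows from (2). The second holds because the vehicles $C,\dots,N$ form a platoon driven by $r_C+y_{C-1}$.

We shall use the wave variable $\theta=\alpha+\jmath\beta$, $\alpha>0$, defined by

$$z=z(\theta)=2\cosh\theta-2 .$$

For real $\psi$ we have $|2\cosh\theta-2\cos\psi|=4\,|\sinh\frac{\theta+\jmath\psi}2\,\sinh\frac{\theta-\jmath\psi}2|\ge\alpha^2$. So $z(\theta)$ is at distance at least $\alpha^2$ from $[-4,0]$. The last identity in (2) then yields

$$|P_{CC}|\le\alpha^{-2},\qquad \sqrt{\epsilon_i\cdots\epsilon_{j-1}}\;|g_{[i,j]}|\le\alpha^{-2}. \tag{6}$$

The first bound also holds for the resolvent of each $L_{[i,N]}$, which is the Laplacian of a shorter platoon.

The vehicle model enters the main estimates through the next lemma.

**Lemma 2.** *a) There is $\rho\in(0,1]$ such that each $\theta$ in the disc $\mathcal D=\{|\theta-\rho|<\rho\}$ satisfies $z(\theta)=1/M(s)$ for some $s$ with $\operatorname{Re}s>0$.*

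*b) If $M$ is regular, there is $\kappa\in(0,1]$ such that, for all but finitely many real $\omega$, we have $1/M(\jmath\omega)=z(\theta)$ with $\theta$ in*

$$\Omega=\{\alpha>0,\ \alpha\ge\kappa\beta^2,\ |\beta|\le\pi\}.$$

*c) Let $\alpha_0=\kappa/(4N^2)$ and $\Omega_0=\{\theta\in\Omega:\alpha_0\le\alpha\le1\}$. For every profile, $\|P(z(\theta))\|\le2N^2$ on $\Omega\setminus\Omega_0$.*

*Proof.* Near the origin, the equation $2\sinh(\theta/2)=s\overline M(s)^{-1/2}$ defines an invertible holomorphic change of variable

$$\theta=\overline M(0)^{-1/2}\Big(s-\frac{\overline M'(0)}{2\overline M(0)}s^2+O(s^3)\Big).$$

Its inverse is $s=\overline M(0)^{1/2}\theta+O(\theta^2)$. On $\mathcal D$ we have $\operatorname{Re}\theta>|\theta|^2/(2\rho)$, so a) holds for small $\rho$.

For $s=\jmath\omega$ with $0<|\omega|\le\omega_0$ and $\omega_0$ small, the expansion gives $\alpha\ge c\omega^2$ and $|\beta|\le K|\omega|$. For $|\omega|\ge\omega_0$, regularity keeps $1/M(\jmath\omega)$ in a compact part of the Riemann sphere disjoint from $[-4,0]$. There $\alpha$ is bounded below. This proves b), the exceptions being $\omega=0$ and the zeros of $M$.

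If $\alpha\ge1$, then (2), (5) and (6) bound every entry of $P$ by 1. If $\alpha\le\alpha_0$, then $|\theta|^2\le\alpha_0^2+\alpha_0/\kappa\le0.3/N^2$, so $|z|\le1/(2N^2)$. Lemma 1 b) and a Neumann series give c). ∎

## III. Gain of transfer functions on the real axis

The lower bounds come from real $\theta\in(0,\rho]$, where nothing oscillates. Put $x_i=-\ln g_i(z(\theta))$. Since $1+z+(1-e^{-\theta})=e^\theta$, backward induction in (4) gives

$$\ln(1+z)\le x_i\le\theta. \tag{7}$$

An infinite symmetric platoon would have $x_i=\theta$. We therefore define the attenuation and the *deficit* of an interval by

$$X_I(\theta)=\sum_{i\in I}x_i,\qquad E_I(\theta)=|I|-X_I(\theta)/\theta .$$

Both are nonnegative and additive over disjoint intervals.

For $I=[C,O]$ consider

$$H(\theta)=\ln\|T_{CO}\|_\infty-\ln|P_{OC}(z(\theta))| .$$

This function is harmonic on $\mathcal D$, because the zeros and poles in (2) are negative reals. It is nonnegative by stability and Lemma 2 a).

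For $z\ge0$ the matrix $z+L$ is a nonsingular M-matrix. Hence $P\ge0$ and $P'=-P^2\le0$ entrywise, and so $1\le1+P_{C-1,C}(z)\le T_{CO}(0)$. By (5), for real $\theta$,

$$X_I(\theta)\le H(\theta)\le A+X_I(\theta). \tag{8}$$

Harnack's inequality [17] implies that $u(t)/t$ is nonincreasing for $t>0$ whenever $u$ is nonnegative and harmonic in the right half-plane. The map $t=(1/\theta-1/(2\rho))^{-1}$ takes $\mathcal D$ onto that half-plane. Therefore

$$\frac{H(\theta)}\theta\ge\Big(1-\frac{\vartheta}{2\rho}\Big)\frac{H(\vartheta)}{\vartheta},\qquad0<\theta\le\vartheta\le\rho. \tag{9}$$

By (7), $X_I(\rho)\ge|I|\ln(1+\rho^2)\ge|I|\rho^2/2$. Taking $\vartheta=\rho$ gives

$$H(\theta)\ge\rho|I|\theta/4. \tag{10}$$

The first two parts of the next lemma relate the deficit to the weights. The last two relate it to the norm.

**Lemma 3.** *Let $0<\theta\le\vartheta\le\rho$ and let $I$ be an interval.*

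*a) $E_I(\theta)\le(S(I)+1)/\theta$.*

*b) If an interval $W$ of size $h$ is directly followed by an interval $W'$ of size at most $h$, then $E_W(\theta)\ge he^{-5h\theta}(1-e^{-S(W')})$.*

*c) $E_I(\theta)\le(1-\rho/4)|I|+A/\theta$.*

*d) $E_I(\theta)-E_I(\vartheta)\le A/\theta+\vartheta|I|/(2\rho)$.*

Appendix A contains the proof.

## IV. Scaling of $\mathcal H_\infty$ norms

### A. Growth without a spectral bound

**Definition 2 (Asymmetry index).** Given an interval $I$, let $h=\lceil\sqrt{|I|}\,\rceil$. Starting at the front, cut $I$ into *windows* of $h$ vehicles, the last one possibly shorter. Put

$$\varphi(I)=\sum_{W}\min\{S(W),1\},\qquad\Phi=\max_I\varphi(I),$$

where the sum runs over the windows of $I$.

Roughly, $\varphi(I)$ counts the windows that contain a noticeable amount of asymmetry. We always have $1\le\Phi\le\lceil\sqrt N\,\rceil$. Symmetric control has $\Phi=1$, and predecessor following has $\Phi$ of order $\sqrt N$.

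**Theorem 1.** *Under the standing assumption, every profile satisfies*

$$\ln\|\mathbf T\|_\infty\ge c\,\Phi .$$

*If $M$ is regular, then also*

$$\ln\|\mathbf T\|_\infty\le K(\Phi\ln N)^2 .$$

The lower bound is proved in Appendix B and the upper bound in Appendix C. The square root in Definition 2 reflects the fact that a wave of wavelength $h$ travels through about $h^2$ symmetric vehicles before it is damped. The two bounds immediately give the following criterion.

**Corollary 1.** *Let $M$ be regular and take one profile for each $N$. The norm is eventually at least $\exp(N^a)$ for some $a>0$ if and only if $\Phi$ is eventually at least a positive power of $N$. The norm is at most $\exp((\ln N)^{O(1)})$ if and only if $\Phi\le(\ln N)^{O(1)}$. Neither property depends on which regular open loop is used.*

### B. Exponential growth

Inequality (10) also gives a quantitative form of the known exponential growth [7]–[9]. It supplies one term of Theorem 2 below.

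**Proposition 1.** *Under the standing assumption, for all $C,O$ and $n=|O-C|+1$,*

$$\|T_{CO}\|_\infty\ge T_{CO}(0)\exp\Big(\frac{\rho^2}{128}\cdot\frac{n^2\lambda_{\min}}{1+2n\sqrt{\lambda_{\min}}}\Big).$$

*Proof.* By (2) we may assume $C\le O$. From (4) we get $x_i\le z+\epsilon_ix_{i+1}$, so Lemma 1 c) gives $x_i\le a_iz\le2z/\sqrt{\lambda_{\min}}$. The spectral decomposition of $\tilde L$ gives $P_{CC}(0)/P_{CC}(z)\le1+z/\lambda_{\min}$.

Put $\tau=1/\lambda_{\min}+2n/\sqrt{\lambda_{\min}}$. By (5), (10) and $z(\theta)\le2\theta^2$,

$$\rho n\theta/4\le H(\theta)\le\ln\frac{\|T_{CO}\|_\infty}{T_{CO}(0)}+2\tau\theta^2 .$$

Take $\theta=\rho n/(16\tau)$, which is at most $\rho$. ∎

The exponent is at least $\rho^2n\lambda_{\min}/384$. For our class of platoons this is [8, Thm. 2] with $\xi=1$.

### C. Design of an optimal profile

Suppose that a certain amount of asymmetry is unavoidable, for instance because some vehicles lack a rear sensor, but that we may choose where to put it. We may also demand a minimal Fiedler eigenvalue. Let $A^*(N,S_0,\lambda_0)$ be the infimum of $\ln\|\mathbf T\|_\infty$ over the profiles with $S\ge S_0$ and $\lambda_{\min}\ge\lambda_0$. Define

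$$\Psi(N,S_0,\lambda_0)=\ln N+N\sqrt{\lambda_0}+\sup_{j\ge1}\big(S_0N^{-2^{-j}}\big)^{1/j},$$

where $j$ runs over the integers.

**Theorem 2.** *Under the standing assumption, every profile satisfies $\ln\|\mathbf T\|_\infty\ge c\,\Psi(N,S,\lambda_{\min})$. If $M$ is regular, there is $\sigma>0$, depending only on $M$, such that*

$$c\,\Psi(N,S_0,\lambda_0)\le A^*(N,S_0,\lambda_0)\le K\,\Psi(N,S_0,\lambda_0)$$

*for all $N\ge2$, $0\le S_0\le\sigma N$ and $0\le\lambda_0\le1$. The upper bound is achieved with all $\epsilon_i\in\{0,1\}$.*

The proof is given in Appendix D. Some restriction on $S_0$ is necessary, because $S=N$ leaves only predecessor following, whose norm is exponential.

The design is hierarchical. A run of predecessor followers is followed by a symmetric stretch that absorbs the frequencies they amplify. That stretch resonates at lower frequencies, so after several such groups a much longer stretch is inserted, and so on. The scale is roughly squared at each level, which explains the powers $N^{2^{-j}}$.

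**Corollary 2.** *Let $M$ be regular.*

*a) If $S\ge\bar\delta N$, then $\|\mathbf T\|_\infty\ge e^{c\bar\delta\sqrt N}$. For $\bar\delta\le\sigma$, some such profile has $\|\mathbf T\|_\infty\le e^{K\sqrt N}$.*

*b) For fixed $0<a<1$ and large $N$, the value $A^*(N,N^a,0)$ has the exact order $N^{\nu}$, where $\nu=\max_{j\ge1}(a-2^{-j})/j>0$.*

*c) If $\|\mathbf T\|_\infty\le N^p$ for a fixed $p$, then, as $N\to\infty$,*

$$\ln S\le(1+o(1))\frac{(\ln\ln N)^2}{\ln2}.$$

*For some $p$ depending on $M$, there are profiles for which equality holds.*

*Proof.* Parts a) and b) follow by evaluating $\Psi$. For c), put $t=\ln\ln N$. Theorem 2 gives $S\le(Kp\ln N)^jN^{2^{-j}}$ for every $j$, and $j=\lceil t/\ln2\rceil$ yields the bound.

Conversely, take $S_0=\min_{j\ge1}(\ln N)^jN^{2^{-j}}$. Then $S_0\le\sigma N$ for large $N$, and $\Psi(N,S_0,0)\le2\ln N$. We have $\ln S_0=\min_j(jt+2^{-j}e^t)$. For each $j$, either $2^{-j}e^t\ge t^2/\ln2$ or $j\ge(t-O(\ln t))/\ln2$. Hence $\ln S_0\ge(1-o(1))t^2/\ln2$. ∎

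For example, $N^{0.01}$ predecessor followers already rule out polynomial scaling. This holds wherever they are placed and however the other weights are chosen in $[0,1]$.

### D. Dependence on the controller

The square in Theorem 1 cannot be removed by choosing a better index.

**Proposition 2.** *There are two regular open loops and one sequence of profiles such that $A\le K\sqrt N$ for the first open loop and $A\ge N\ln2$ for the second.*

*Proof.* Let $M_b=(1+bs)/s^2$. Apply Theorem 2 to $M_1$ with $S_0=\sigma N$ and $\lambda_0=0$. The resulting profile has weights in $\{0,1\}$ and $A\le K\sqrt N$.

Its zero weights cut the platoon into at least $\sigma N$ pieces, and $L$ is block triangular with respect to them. At least $\sigma N/2$ pieces have size at most $2/\sigma$, so some size occurs at least $\sigma^2N/4$ times. Thus $L$ has an eigenvalue $\mu\in(0,4]$ of at least this algebraic multiplicity.

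Now use $M_b$ with $b\le1$ at $\omega=\sqrt\mu$, where $z=-\mu/(1+\jmath b\omega)$. Then $|z+\mu|\le8b$, and $|z+\lambda|\le8$ for every eigenvalue $\lambda$. Therefore

$$|T_{1N}(\jmath\omega)|=|\det(z+L)|^{-1}\ge8^{-N}b^{-\sigma^2N/4}.$$

For $b=16^{-4/\sigma^2}$ the right side equals $2^N$. ∎

Consequently, if any index $\Phi'$ of the weights satisfies $c\Phi'\le A\le K\Phi'^{\,q}(\ln N)^{O(1)}$ for all regular open loops, then $q\ge2$. Unlike the properties in Corollary 1, fully exponential growth is not decided by the graph alone.

## V. Conclusion

For identical vehicles with two integrators and rear weights in $[0,1]$, poor scaling does not require a bound on the Fiedler eigenvalue. It is caused by asymmetry spread over many windows. For regular open loops, the index $\Phi$ determines the logarithm of the norm up to a square and logarithmic factors, and the square is unavoidable. At a small positive average asymmetry, careful placement reduces the logarithm of the norm from order $N$ to order $\sqrt N$, and no further.

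We have not determined the largest admissible $\sigma$. Weights above one and open loops with a single integrator are outside the scope of the theorems.

## Appendix A

*Proof of Lemma 3.* Put $u_i=(e^\theta-e^{x_i})/(e^\theta-1)$, which lies in $[0,1]$ by (7). Set $x_{N+1}=\theta$ and $u_{N+1}=0$. From (4),

$$e^\theta-e^{x_i}=\delta_i(1-e^{-\theta})+\epsilon_i(e^{-x_{i+1}}-e^{-\theta}),$$

that is,

$$u_i=e^{-\theta}\delta_i+\epsilon_ie^{-\theta-x_{i+1}}u_{i+1}. \tag{11}$$

Also $\theta-x_i=-\ln(1-(1-e^{-\theta})u_i)$. This expression is convex in $u_i$, vanishes at $u_i=0$ and equals $\theta$ at $u_i=1$. So it lies between $(1-e^{-\theta})u_i$ and $\theta u_i$. Since $1-e^{-\theta}\ge\theta e^{-\theta}$,

$$e^{-\theta}u_i\le1-x_i/\theta\le u_i. \tag{12}$$

a) By (11), $e^\theta u_i\le\delta_i+u_{i+1}$. Summing over $I$ gives $(e^\theta-1)\sum_Iu_i\le S(I)+1$. Now apply (12).

b) By (11) and (7), $u_i\ge e^{-2\theta}(\delta_i+\epsilon_iu_{i+1})$. Let $i\in W$ and let $j$ be the last vehicle of $W'$. Iterating at most $2h$ times gives

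$$u_i\ge e^{-4h\theta}\sum_{k=i}^j\delta_k\prod_{l=i}^{k-1}\epsilon_l=e^{-4h\theta}\Big(1-\prod_{k=i}^j\epsilon_k\Big)\ge e^{-4h\theta}\big(1-e^{-S(W')}\big).$$

Apply (12) and sum over $W$.

c) By (8) and (10), $A+X_I(\theta)\ge\rho|I|\theta/4$. Divide by $\theta$.

d) By (8), (9) and $X_I(\vartheta)\le\vartheta|I|$,

$$\frac{A+X_I(\theta)}\theta\ge\frac{X_I(\vartheta)}\vartheta-\frac{\vartheta|I|}{2\rho}.$$

This is the claim. ∎

## Appendix B

*Proof of the lower bound in Theorem 1.* We compare the deficit at two values of the wave variable. Asymmetric windows make it larger at the smaller value, while Lemma 3 d) limits the total difference.

Fix an interval $I$ with window size $h$. Then $|I|\le h^2$ and there are at most $h$ windows. Put

$$\bar A=\max(A,1)\le3A,\qquad\gamma=\frac\rho8,\qquad\theta=\frac\gamma{10h},\qquad\vartheta=\frac{4\bar A}{\gamma h}.$$

If $\vartheta>\rho$, then $\varphi(I)\le h<\bar A/(2\gamma^2)$ and we are done. So assume $\theta\le\vartheta\le\rho$.

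Let $s_0=\ln(2/\gamma)$, so that $1\le s_0\le1/\gamma$. Call a window *heavy* if $S(W)\ge s_0$. Let $m$ be the number of heavy windows and $S'$ the total asymmetry of the others. Then $\varphi(I)\le m+S'$.

*The deficit at $\vartheta$.* By Lemma 3 c), a heavy window contributes at most $(1-2\gamma)h+\gamma h/4$. The other windows form at most $m+1$ intervals. By Lemma 3 a) they contribute at most $(S'+m+1)\gamma h/4$ in total. Hence

$$E_I(\vartheta)/h\le\big(1-\tfrac32\gamma\big)m+\tfrac14\gamma S'+1. \tag{13}$$

*The deficit at $\theta$.* Apply Lemma 3 b) to each pair of consecutive windows. Every window except the first occurs once as $W'$, so

$$E_I(\theta)/h\ge e^{-\gamma/2}\sum_W\big(1-e^{-S(W)}\big)-1 .$$

By concavity, $1-e^{-x}\ge(1-\gamma/2)\min(x/s_0,1)$ for $x\ge0$. Therefore

$$E_I(\theta)/h\ge(1-\gamma)(m+\gamma S')-1. \tag{14}$$

*Comparison.* Subtract (13) from (14). Using $\gamma\le1/8$, Lemma 3 d) and $|I|\le h^2$, we get

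$$\frac\gamma2(m+S')-2\le\frac{E_I(\theta)-E_I(\vartheta)}h\le\frac{10\bar A}\gamma+\frac{\bar A}{4\gamma^2}.$$

Thus $\varphi(I)\le4\bar A/\gamma^3$. Since $I$ was arbitrary, $A\ge\gamma^3\Phi/12$. ∎

## Appendix C

*Proof of the upper bound in Theorem 1.* By Lemma 2 it suffices to bound $P$ at $\theta\in\Omega_0$. Put $\Lambda=\ln(4/\alpha_0^4)$, so that $1\le\Lambda\le K\ln N$.

*Step 1: nearly symmetric intervals attenuate.* We claim that if $\delta_i\le1/2$ throughout an interval $J$, then

$$\ln|g_J|\le\Lambda+S(J)-\alpha|J|/2. \tag{15}$$

Here $\epsilon_i^{-1/2}\le e^{\delta_i}$. So (6) gives $|g_J|\le4\alpha^{-2}e^{S(J)}$ at all points whose wave variable has real part $\alpha/2$.

Write $v=e^{-\theta}$. The function $v^{-|J|}g_J(v+v^{-1}-2)$ is holomorphic for $|v|<1$, because $g_J(z)=O(z^{-|J|})$ at infinity. The maximum principle on $|v|\le e^{-\alpha/2}$ gives

$$e^{\alpha|J|}\,|g_J(z(\theta))|\le4\alpha^{-2}e^{S(J)}e^{\alpha|J|/2},$$

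which implies (15).

*Step 2: the gain per wavelength is at most polynomial.* We claim that every interval $J$ satisfies

$$\ln|g_J|\le\Lambda(1+4|\beta||J|). \tag{16}$$

First let $J=[i,j]$ have size $n$ with $n|\beta|\le1/2$. Let $g^0$ be the value of $g_J$ after $\epsilon_j$ is replaced by 0. Then $g^0=\prod_{k=1}^n\mu_k/(z+\mu_k)$, where the $\mu_k$ are the eigenvalues of a platoon of $n$ vehicles. Lemma 1 b) gives $\sum1/\mu_k\le n^2$. Also $\operatorname{Re}z\ge2\cos\beta-2\ge-\beta^2$. Hence

$$|1/g^0|\ge\prod_k(1-\beta^2/\mu_k)\ge1-n^2\beta^2\ge3/4 .$$

Changing $\epsilon_j$ alters only row $j$ of $L$. With $Q=(z+L_{[i,N]})^{-1}$, the resolvent identity gives

$$g_J=g^0\,\big[1-\epsilon_jQ_{jj}(1-g_{j+1})\big],$$

where the bracket is 1 if $j=N$. By (6), $|g_J|\le\frac43\cdot3\alpha^{-4}\le e^\Lambda$.

A single vehicle also satisfies $|g_i|\le e^\Lambda$, for every $\beta$. For a general $J$ and $\beta\ne0$, cut $J$ into pieces of size $\max(1,\lfloor1/(2|\beta|)\rfloor)\ge1/(4|\beta|)$, the last one possibly shorter. There are at most $1+4|\beta||J|$ pieces, and (16) follows.

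*Step 3: summation.* Let $I$ be an interval of size $n$, with window size $h\le2\sqrt n$. The number $m$ of windows with $S(W)>1/2$ is at most $2\Phi$. Apply (16) to these windows.

The remaining windows form at most $m+1$ intervals. Their total asymmetry is at most $\Phi$ and their total size is at least $n-mh$. Apply (15) to these intervals. Together,

$$\ln|g_I|\le m\Lambda(1+4|\beta|h)+(m+1)\Lambda+\Phi-\frac\alpha2(n-mh).$$

On $\Omega_0$ we have $|\beta|\le\sqrt{\alpha/\kappa}$ and $\alpha\le\sqrt\alpha$. Therefore

$$\ln|g_I|\le K\Phi\Lambda\,(1+\sqrt{\alpha n})-\frac{\alpha n}2 .$$

Maximizing over $\sqrt{\alpha n}$ bounds the right side by $K(\Phi\Lambda)^2$. Finally $|P_{CC}|\le e^\Lambda$, so (5) and (3) complete the proof. ∎

## Appendix D

*Proof of the lower bound in Theorem 2.* We bound each term of $\Psi$ by a multiple of $A$. We already know that $A\ge\frac12\ln N$. If $N\sqrt{\lambda_{\min}}\ge1$, Proposition 1 with $C=1$ and $O=N$ gives $A\ge cN\sqrt{\lambda_{\min}}$. Otherwise the same bound follows from $A>1/3$.

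For the third term, let $\Sigma(h)=\max\{S(I):|I|\le h\}$ for integers $h\ge1$. Then $1\le\Sigma(h)\le h$. If $|I|\le h^2$, each window of $I$ satisfies $S(W)\le\min\{S(W),1\}\,\Sigma(h)$. Summing gives

$$\Sigma(h^2)\le\Phi\,\Sigma(h).$$

Iterate this $j$ times, starting from $h=\lceil N^{2^{-j}}\rceil$. The result is $S\le2\Phi^jN^{2^{-j}}$. Hence $\Phi\ge\frac12(SN^{-2^{-j}})^{1/j}$, and Theorem 1 applies. ∎

The upper bound uses *blocks*. A block of length $\ell$ consists of $\ell-1$ vehicles with weight 1 followed by one vehicle with weight 0. In a profile made of blocks, $S$ is the number of blocks and $L$ is block triangular. By Lemma 1 b), $\lambda_{\min}\ge\ell_{\max}^{-2}$, where $\ell_{\max}$ is the largest length.

For a block $J$ we have $g_J=1/\chi_J$. As a function of the length, $\chi_J$ obeys $\chi_\ell=(z+2)\chi_{\ell-1}-\chi_{\ell-2}$ with $\chi_0=1$ and $\chi_1=z+1$. So $g_J$ equals

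$$B_\ell(\theta)=\frac{\cosh(\theta/2)}{\cosh((\ell+\frac12)\theta)}=e^{-\ell\theta}\frac{1+e^{-\theta}}{1+e^{-(2\ell+1)\theta}}. \tag{17}$$

Blocks of equal length resonate together, so we draw the lengths at random. Put $\kappa'=\kappa/5$ and

$$\Omega'=\{0<\alpha\le2,\ |\beta|\le4,\ \alpha\ge\kappa'\beta^2\}.$$

This set contains the disc of radius $\alpha_0/2$ around each point of $\Omega_0$. Indeed, a point $\alpha'+\jmath\beta'$ of such a disc has $\alpha'\ge\alpha/2$ and $\beta'^2\le2\beta^2+\alpha_0^2/2\le5\alpha'/\kappa$.

**Lemma 4.** *There is an integer $D\ge1$, depending only on $\kappa$, with the following property. If $n\ge1$, $\ell$ is uniform on $\{n,\dots,2n-1\}$ and $\theta\in\Omega'$, then*

$$\ln\mathbb E\,|B_\ell(\theta)|^{1/2}\le f_n(\alpha):=\min\{Dn^2\alpha,\ D-n\alpha/2\}.$$

*Proof.* Suppose first that $n|\beta|\le1/2$. Then $(\ell+\frac12)|\beta|\le1$, and (17) gives

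$$|B_\ell|\le\frac{\cosh(\alpha/2)}{\cosh((\ell+\frac12)\alpha)\,\cos((\ell+\frac12)\beta)}\le\min\{e^{4n^2\beta^2},\,4e^{-n\alpha}\}.$$

Since $\beta^2\le\alpha/\kappa'$, both bounds follow.

Now suppose that $n|\beta|>1/2$. Put $d_\ell=|1+e^{-(2\ell+1)\theta}|$, so that $|B_\ell|\le2e^{-n\alpha}/d_\ell$. For $0\le r\le1$ we have $|1+re^{\jmath\psi}|\ge\max\{|\cos(\psi/2)|,1-r\}$. Since $2n\alpha\ge\kappa'|\beta|$, this gives

$$d_\ell\ge|\cos((\ell+\tfrac12)\beta)|,\qquad d_\ell\ge1-e^{-\kappa'|\beta|}\ge\kappa'|\beta|/2 .$$

Hence $|\cos t\beta|\le(1+1/\kappa')d_\ell$ for all $t\in[\ell,\ell+1]$, and

$$\mathbb E\,d_\ell^{-1/2}\le(1+1/\kappa')^{1/2}\,\frac1n\int_n^{2n}|\cos t\beta|^{-1/2}\,dt .$$

The last factor is the mean of the periodic, locally integrable function $|\cos|^{-1/2}$ over an interval of length $n|\beta|>1/2$. It is bounded by an absolute constant. So $\ln\mathbb E|B_\ell|^{1/2}\le D_0-n\alpha/2$ for some $D_0>0$ depending only on $\kappa$. In this case $n^2\alpha\ge\kappa'/4$, so both bounds hold once $D\ge4D_0/\kappa'$. ∎

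*Proof of the upper bound in Theorem 2.* Write $\Psi=\Psi(N,S_0,\lambda_0)$ and put

$$q=16D,\qquad\sigma=\frac1{8Dq},\qquad m=\lceil\Psi/\sigma\rceil .$$

If $qm>N$, use predecessor following. It has $S=N$, $\lambda_{\min}=1$ and $A\le\ln N+N\ln\|M/(1+M)\|_\infty\le K\Psi$. From now on let $qm\le N$.

*Step 1: construction.* Put $N_r=N^{2^{-r}}$, and let $k\ge1$ be the first index with $N_k<qm$. Define nominal lengths

$$n_r=\Big\lfloor\frac{N_r}{qm}\Big\rfloor\ge\frac{N_r}{2qm}\quad(0\le r<k),\qquad n_k=1 .$$

Define repetition numbers

$$m_0=2qm,\qquad m_r=m\quad(0<r<k),\qquad m_k=\Big\lfloor\frac{n_{k-1}}{4D}\Big\rfloor .$$

Since $n_{k-1}\le N_k^2/(qm)<qm$, every $m_r$ is at most $2qm$.

A *block of level $r$* has a length drawn uniformly from $\{n_r,\dots,2n_r-1\}$, independently of all other blocks. A *$k$-cell* is one block of level $k$. For $r<k$, an *$r$-cell* consists of $m_{r+1}$ consecutive $(r+1)$-cells followed by one block of level $r$.

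Concatenate $m_0$ cells of level 0. This sequence has at least $m_0n_0\ge N$ vehicles. Keep the first $N$ and set $\epsilon_N=0$.

Let $V_r$ be the sum of the squared nominal lengths of the blocks in an $r$-cell. We claim that

$$4Dm_{r+1}V_{r+1}\le n_r\quad\text{and}\quad V_r\le2n_r^2\qquad(0\le r<k). \tag{18}$$

The first inequality implies the second, because $V_r=m_{r+1}V_{r+1}+n_r^2$. For $r=k-1$ the first holds by the choice of $m_k$. For smaller $r$, backward induction gives

$$4DmV_{r+1}\le8Dmn_{r+1}^2\le\frac{8DN_r}{q^2m}=\frac{N_r}{2qm}\le n_r .$$

*Step 2: the constraints.* By (18), a 0-cell has at most $2m_1V_1+2n_0\le3n_0\le N/m$ vehicles. Hence $\lambda_{\min}\ge m^2/N^2\ge\lambda_0$, and at least $m$ complete 0-cells survive the truncation.

These contain at least $m^k$ cells of level $k-1$. Each of those has $m_k+1\ge n_{k-1}/(4D)\ge\sigma N_{k-1}/m$ blocks. Thus

$$S\ge\sigma m^{k-1}N_{k-1}.$$

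If $k=1$, this says $S\ge\sigma N\ge S_0$. If $j=k-1\ge1$, it gives $S\ge(\sigma m)^jN_j\ge\Psi^jN_j\ge S_0$.

*Step 3: a fixed frequency.* Fix $\theta\in\Omega'$ and give each block of level $r$ the score $f_{n_r}(\alpha)$. We show that every run of consecutive blocks in the untruncated sequence has total score at most $8Dqm=m/\sigma$.

Call level $r$ *absorbing* if $n_r\alpha\ge4D$. Its blocks then score at most $-n_r\alpha/4$. The $n_r$ are nonincreasing, and level $k$ is not absorbing because $\alpha\le2$. So the absorbing levels are exactly those below some $p\in\{0,\dots,k\}$.

Consider the positive scores within one $p$-cell. If $p=k$, they add up to at most $D$. If $p<k$, then (18) bounds their sum by

$$D+D\alpha\,m_{p+1}V_{p+1}\le D+\alpha n_p/4\le2D .$$

If $p=0$, every run therefore scores at most $2Dm_0=4Dqm$.

If $p\ge1$, then by (18) a complete $(p-1)$-cell scores at most

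$$D\alpha\,m_pV_p-\alpha n_{p-1}/4\le0 .$$

The sequence consists of such cells and of absorbing blocks. A run covers at most two of these cells partially, and each partial cell contributes at most $2Dm_p\le4Dqm$. This proves the bound on the score.

Let $F_{\mathcal R}$ be the product of the functions $B_\ell$ over a run $\mathcal R$. By independence and Lemma 4,

$$\mathbb E\,|F_{\mathcal R}(\theta)|^{1/2}\le e^{m/\sigma}\qquad(\theta\in\Omega'). \tag{19}$$

*Step 4: all frequencies at once.* The function $F_{\mathcal R}$ is holomorphic for $\alpha>0$, so $|F_{\mathcal R}|^{1/2}$ is subharmonic. The mean-value inequality on discs of radius $\alpha_0/2$ gives

$$\sup_{\Omega_0}|F_{\mathcal R}|^{1/2}\le\frac4{\pi\alpha_0^2}\iint_{\Omega'}|F_{\mathcal R}|^{1/2}\,d\alpha\,d\beta .$$

The area of $\Omega'$ is at most 16. Only runs among the first $N$ blocks matter, and there are at most $N^2$ of them. Sum over these runs, take expectations and use (19). It follows that for some choice of the lengths, all these runs satisfy

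$$\sup_{\Omega_0}|F_{\mathcal R}|^{1/2}\le21N^2\alpha_0^{-2}e^{m/\sigma}.$$

Fix that choice. An interval $[C+1,O]$ splits into a run $\mathcal R$ of complete, untruncated blocks, possibly empty, and at most two pieces that each lie within one block. In such a piece all weights except possibly the last equal 1, so (6) bounds its factor by $\alpha_0^{-2}$. By (5) and (6),

$$|P_{OC}|\le\alpha_0^{-6}|F_{\mathcal R}|\qquad\text{on }\Omega_0 .$$

Together with Lemma 2 and (3), this gives $A\le K(m+\ln N)\le K\Psi$. ∎
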